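# On Efficient Entropy Estimation for Non-negative Data with an Unknown Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing methods for non-negative data correct for the known boundary at the origin. Here we ask what an unknown boundary costs in entropy estimation. The density is assumed to be $s$-Hölder and bounded away from zero on an unknown support in $[0,1]^d$. When the support is an arbitrary lower set, the analogue of $[0,\theta]$, we prove that the minimax root mean squared error is of exact order
$$n^{-1/2}+n^{-\frac{4s}{4s+d}}+n^{-\frac{(s+1)(2d+1)}{d(2s+d+2)}},$$
and that a uniformly efficient estimator exists if and only if $s>\max\{d/4,\ d^2/(2d+2)-1\}$. Not knowing the boundary therefore leaves the rate unchanged for every $s$ exactly when $d\le5$. For supports that satisfy only a two-sided corkscrew condition and a perimeter bound, which include Lipschitz domains, we obtain efficiency for $s>\max\{d/4,\ d/2-1\}$. Below this value the root-$n$ rate is impossible once the geometric constant is small enough. The estimators use the constants that define the class.

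**Keywords:** entropy estimator, boundary bias, unknown support, asymptotic efficiency, minimax rate.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent random vectors with non-negative coordinates and density $f$ on $\mathbb R^d$. The entropy of $f$ (Shannon 1948) is
$$H_f=-\int f(x)\log f(x)\,dx. \tag{1.1}$$
Beirlant *et al.* (1997) review its estimation. The usual benchmark is the unobservable average
$$H_n^*=-\frac1n\sum_{i=1}^n\log f(X_i). \tag{1.2}$$
We call an estimator $\hat H_n$ *efficient* on a class $\mathcal F$ if
$$\sup_{f\in\mathcal F}\ n\,\mathbb E_f(\hat H_n-H_n^*)^2\to0. \tag{1.3}$$
Then $\sqrt n(\hat H_n-H_f)$ is asymptotically normal with variance $\mathrm{Var}[\log f(X)]$, which is the semiparametric information bound (see Berrett *et al.* 2019).

Chaubey and Vu (2020) sought an estimator equivalent to (1.2) for non-negative data, where symmetric kernels are biased at the origin. They replaced $f$ in (1.2) by the Poisson-weights estimator of Chaubey and Sen (1996). In their simulations this works well for exponential, Weibull and gamma densities. For the uniform density on $[0,1]$, however, their Table 2 shows a bias of about $0.12$ at $n=1000$. This density has a second boundary, whose position the estimator is not given. In one dimension that is a single point. In several dimensions it is a surface, which in general can be located only to within $n^{-1/d}$. This paper asks when (1.3) can still be achieved.

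When the support is a known cube and $f$ is $s$-Hölder and bounded below, the minimax rate is $n^{-1/2}+n^{-4s/(4s+d)}$, and efficiency is possible for $s>d/4$. This theory is due to Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996) and Kerkyacharian and Picard (1996); see also Robins *et al.* (2008). Berrett *et al.* (2019) and Han *et al.* (2020) allow $f$ to approach zero, but their main theorems require it to do so smoothly.

For densities with jumps at the boundary, Gao *et al.* (2018) bound the bias of the nearest neighbour estimator by $n^{-1/d}$, up to logarithms. Sricharan *et al.* (2013) and Moon *et al.* (2018) reach the root-$n$ rate by combining bandwidths. The latter allow an unknown support, but need more than $d/2$ derivatives and a boundary regular enough for the bias to expand in powers of the bandwidth. For a uniform density, entropy is log-volume, and the volume of a convex set or of the region under a regular frontier can be estimated faster than $n^{-1/2}$ (Gayraud 1997; Baldin and Reiß 2016; Reiß and Selk 2017). We know of no earlier lower bound showing that an unknown support and an unknown smooth density together make entropy harder to estimate than either does alone.

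We show that they do, and by how much. For densities that are $s$-Hölder and bounded below on a support in $[0,1]^d$, the smoothness thresholds for efficiency are as follows.

| Support | Threshold | Exceeds $d/4$ when |
|---|---|---|
| known cube (classical) | $d/4$ | never |
| unknown lower set | $s_1=\max\{d/4,\ d^2/(2d+2)-1\}$ | $d\ge6$ |
| unknown $c$-regular set, for all $c>0$ | $s_2=\max\{d/4,\ d/2-1\}$ | $d\ge5$ |

In high dimension an unknown boundary thus roughly doubles the smoothness required. For lower sets we also find the minimax rate for every $s$ and $d$, with no logarithmic gap. For $c$-regular sets the case $s=s_2$ is left open when $d\ge5$.

Section 2 defines the two classes of supports, constructs the estimators and bounds their errors. Section 3 compares them with all other estimators through minimax lower bounds.

## 2 New Entropy Estimators for Unknown Support

Fix $d\ge1$, $s>0$ and $L\ge3$, and put $\ell=\lceil s\rceil-1$. Let $\mathcal G$ be the set of functions $g:\mathbb R^d\to[1/L,L]$ whose partial derivatives of order at most $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. For a family $\mathcal S$ of closed subsets of $[0,1]^d$, let $\mathcal F(\mathcal S)$ be the set of probability densities
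$$f=g\,1_S,\qquad g\in\mathcal G,\quad S\in\mathcal S.$$
Write $|S|$ for Lebesgue measure and $B(x,r)$ for a closed ball. We use two families.

- $\mathcal L$ consists of the *lower sets*: if $x\in S$ and $0\le y\le x$ coordinatewise, then $y\in S$. No smoothness of the boundary is assumed. This is the monotone frontier model of Korostelev *et al.* (1995).
- $\mathcal R_c$, for $0<c<1$, consists of the *$c$-regular sets*. For all $x\in\mathbb R^d$ and $r\in(0,1]$, the ball $B(x,r)$ contains a ball of radius $cr$ that lies in $S$ if $x\in S$, and in the complement of $S$ if $x\notin S$. In addition, $|\{x:\mathrm{dist}(x,\partial S)\le r\}|\le r/c$.

The closure of any Lipschitz domain in the cube is $c$-regular for some $c$. Put
$$\rho_1=\frac{4s}{4s+d},\qquad \rho_2=\frac{(s+1)(2d+1)}{d(2s+d+2)},\qquad \rho=\min(\rho_1,\rho_2),\qquad \alpha=\frac{s}{2s+d}. \tag{2.1}$$
Throughout this section, $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The constant $C$ and the constants in $\lesssim$ depend only on $d,s,L$, and on $p$ or $c$ where these occur.

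### 2.1 Lower sets

We start from the mean-log estimator and correct its bias. The key fact is that each observation $X_i$ certifies that the box $[0,X_i]$ lies in $S$. A kernel that looks only below $X_i$ therefore never meets the boundary.

Split the sample into five parts of size $m=\lfloor n/5\rfloor$, labelled $0,\dots,4$. Partition $(0,1]^d$ into the boxes $\prod_i(2^{-k_i},2^{1-k_i}]$, $k\in\{1,2,\dots\}^d$, with volumes $v_k=2^{-\sum k_i}$.

Fix $k$ and multiply the $i$th coordinate by $2^{k_i}$, so that the box becomes $Q=(1,2]^d$. We keep the names $S,g,f$ in the new coordinates, without changing the values of the functions. Then $S$ is still a lower set, $g\in\mathcal G$, and the observations have density $v_kf$. The box contributes $v_kT$ to $H_f$, where
$$T=-\int_{S\cap Q}g\log g.$$
Put $\lambda=mv_k$, and let $\mu_l$ place mass $1/\lambda$ at each observation of part $l$. Then
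$$\mathbb E\int a\,d\mu_l=\int af,\qquad \mathrm{Var}\int a\,d\mu_l\le\frac1\lambda\int a^2f. \tag{2.2}$$
If $\lambda<2$, set $\hat T=0$. Suppose now that $\lambda\ge2$.

Take a smooth function $w$ supported in $[0,1/2]^d$, with integral one and vanishing moments of orders $1,\dots,\ell$. Let $K=2w-w*w$ and
$$K_h(x,y)=h^{-d}K((x-y)/h),\qquad K_h\mu(x)=\int K_h(x,y)\,\mu(dy).$$
Define $K_hg$ and $w_hg$ in the same way. For $h\le1$ the kernel has the following property.

**(K)** *For $x\in S\cap Q$, the function $K_h(x,\cdot)$ vanishes outside $S\cap B(x,Ch)$, is bounded by $Ch^{-d}$, and reproduces the value at $x$ of every polynomial of degree at most $\ell$.*

Put
$$b=\lambda^{-1/(2s+d)},\qquad \delta=b^s=\lambda^{-\alpha},\qquad t=\lambda^{-1/d}.$$
Let $\hat g$ be $K_b\mu_4$ truncated to $[1/L,L]$. Let $A$ be the set of points of $Q$ that lie coordinatewise below some observation of part $0$. Thus $A\subset S$ is observed, while the layer $D=(S\cap Q)\setminus A$ is not. For $l=1,2,3$ write
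$$Y_{l,h}=K_h\mu_l-\hat g,\qquad e=g-\hat g,\qquad e_h=K_hg-\hat g.$$

Taylor's formula, applied to $-y\log y$ on $A$ and to $-\log y$ on $D$, gives
$$T=I_0-\tfrac12I_1+\tfrac16I_2-I_3+\tfrac12I_4+R,\qquad |R|\lesssim\int_Ae^4+\int_D|e|^3, \tag{2.3}$$
where $I_0=-\int_Qf\log\hat g-\int_Ae$ and
$$I_1=\int_A\frac{e^2}{\hat g},\qquad I_2=\int_A\frac{e^3}{\hat g^2},\qquad I_3=\int_D\frac{ge}{\hat g},\qquad I_4=\int_D\frac{ge^2}{\hat g^2}.$$
The factor $g$ in the last two integrals lets us estimate them by sums over observations, without knowing $D$.

Define the bandwidths
$$h_1=\lambda^{-\frac2{4s+d}},\qquad h_2=\lambda^{-\frac{3/2-\alpha}{2s+d}},\qquad h_3=\begin{cases}h_1,&s<1,\\ \lambda^{-\frac{2d+1}{d(2s+d+2)}},&s\ge1.\end{cases}$$
All three are at most $b$. Let $b_j=2^{-j}b$, and let $J\ge0$ be the least integer with $2^{J(2s+d)}\ge\lambda t$. With $d\xi=d\mu_1-\hat g\,dx$ and the convention $Y_{2,b_{-1}}=0$, set
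$$
\begin{aligned}
\hat I_0&=-\int_Q\log\hat g\,d\mu_1-\xi(A),\\
\hat I_1&=\int_A\hat g^{-1}\,Y_{2,h_1}\,(2\,d\xi-Y_{1,h_1}dx),\\
\hat I_2&=\int_A\hat g^{-2}\,Y_{2,h_2}Y_{3,h_2}\,(3\,d\xi-2Y_{1,h_2}dx),\\
\hat I_3&=\int_{Q\setminus A}\hat g^{-1}\,Y_{2,h_3}\,d\mu_1,\\
\hat I_4&=\sum_{j=0}^J\int_{Q\setminus A}\hat g^{-2}\,(Y_{2,b_j}-Y_{2,b_{j-1}})\,Y_{3,b_{J-j}}\,d\mu_1,
\end{aligned}\tag{2.4}
$$
and $\hat T=\hat I_0-\frac12\hat I_1+\frac16\hat I_2-\hat I_3+\frac12\hat I_4$.

Write $\hat T_k$ for this statistic in box $k$. The estimator $\hat H_n^{Lower}$ is the average of $\sum_kv_k\hat T_k$ over the five cyclic relabellings of the parts.

**Lemma 2.1.** *Let $\lambda\ge2$, $x,x'\in S\cap Q$, $h\le b$, $l\in\{1,2,3\}$, $1\le p<\infty$ and $\sigma=\min(s,1)$.*

*(a) We have $\|e(x)\|_p\lesssim\delta$, $|e_h(x)-e(x)|\lesssim h^s$ and $\mathbb E[Y_{l,h}(x)\mid\hat g]=e_h(x)$. Moreover,*
$$\big\|\,\mathbb E[Y_{l,h}(x)^2\mid\hat g]\,\big\|_p\lesssim(\lambda h^d)^{-1}.$$

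*(b) If the non-random function $a$ vanishes outside $S\cap Q$, then $\int a\,d\mu_l$ and $\int a\,K_h\mu_l\,dx$ have variances at most $C\lambda^{-1}\int a^2$.*

*(c) $\|\hat g(x)-\hat g(x')\|_2\lesssim|x-x'|^\sigma$.*

*(d) $\|\,|D|\,\|_2\lesssim t$, and $|D\,\triangle\,(D-hu)|\lesssim h$ for all $u\in[0,1]^d$.*

*Parts (a) and (b) hold for any kernel satisfying (K).*

*Proof.* By (K) and (2.2), $K_h\mu_l(x)$ has mean $K_hg(x)=g(x)+O(h^s)$ and variance $O((\lambda h^d)^{-1})$. For $h=b$, both the variance and the individual summands are $O(\delta^2)$. Bernstein's inequality then gives $\|K_b\mu_4(x)-g(x)\|_p\lesssim\delta$, and truncation does not increase this error. Since $h^{2s}\le\delta^2\le(\lambda h^d)^{-1}$, part (a) follows. Part (b) follows from (2.2), (K) and Young's inequality.

For (c), put $r=|x-x'|$. The difference $K_b\mu_4(x)-K_b\mu_4(x')$ has mean $O(r^\sigma)$. Its standard deviation is at most $C\delta\min(1,r/b)\le Cr^\sigma$. Truncation is a contraction, so (c) holds.

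For (d), let $\mathbf 1=(1,\dots,1)$ and $r(x)=\max\{r:x+r\mathbf 1\in S\}$. The cube $[x,x+r(x)\mathbf 1]$ lies in $S$. If $x\in D$, it contains no observation of part $0$, so
$$\mathbb P(x\in D)\le\exp(-\lambda r(x)^d/L).$$
By Minkowski's inequality and integration along lines parallel to $\mathbf 1$,
$$\|\,|D|\,\|_2\le\int_{S\cap Q}\mathbb P(x\in D)^{1/2}dx\lesssim\int_0^\infty \exp\Big(-\frac{\lambda r^d}{2L}\Big)dr\lesssim t.$$
If $U$ is a lower set, $x\in Q$ and $1_U(x)\ne1_U(x+hu)$, then $x\in U$ and $x+h\mathbf 1\notin U$. Such points occupy length at most $h\sqrt d$ on each line parallel to $\mathbf 1$. Hence translation by $hu$ changes $1_{U\cap Q}$ by $O(h)$ in $L^1$. Finally, $1_D$ is a difference of two such indicators. □

**Theorem 2.1.** *Assume that $f=g1_S$, where*

- *$g\in\mathcal G$,*
- *$S\subset[0,1]^d$ is a closed lower set.*

*Then, with $\eta=\min\{\alpha,1/(3d)\}$ and for $n\ge5$,*
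$$\|\hat H_n^{Lower}-H_n^*\|_2\le C\big(n^{-\rho}+n^{-1/2-\eta}\big). \tag{2.5}$$
*Consequently $\|\hat H_n^{Lower}-H_f\|_2\le C(n^{-1/2}+n^{-\rho})$. If $s>s_1$, the estimator is efficient on $\mathcal F(\mathcal L)$, and*
$$\sqrt n\,(\hat H_n^{Lower}-H_f)\xrightarrow{D}\mathcal N(0,\mathrm{Var}[\log f(X)]).$$

*Proof.* In a fixed box put $\Lambda=-\int_Q(\log g+1)(d\mu_1-f\,dx)$. We shall prove
$$\|\hat T-T-\Lambda\|_2\lesssim\lambda^{-\rho}+\lambda^{-1/2-\eta}. \tag{2.6}$$
For $\lambda<2$ the left side is at most $C(1+\lambda^{-1/2})$, so (2.6) holds. Let $\lambda\ge2$.

The *bias* of $\hat I_j$ will mean its conditional expectation given parts $0$ and $4$, minus $I_j$. Its *noise* is its deviation from that conditional expectation. Both are measured in $\|\cdot\|_2$. We bound the noise by replacing $\mu_1,\mu_2,\mu_3$ by their means one at a time, applying Lemma 2.1(b) conditionally on the other parts. We also use that $D$ is independent of parts $1,\dots,4$.

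*Analysis of $\hat I_0$.* We have
$$\hat I_0-I_0-\Lambda=\int_{S\cap Q}(\log g-\log\hat g+1_D)(d\mu_1-f\,dx).$$
Its second moment is $O((\delta^2+t)/\lambda)$.

*Analysis of $\hat I_1$.* Let $h=h_1$. Since $2ee_h-e_h^2=e^2-(e-e_h)^2$, the bias is $O(h^{2s})$. The two replacements have mean squared errors of order $\lambda^{-1}(\lambda h^d)^{-1}$ and $\lambda^{-1}\delta^2$. Therefore
$$\|\hat I_1-I_1\|_2\lesssim h_1^{2s}+\lambda^{-1}h_1^{-d/2}\lesssim\lambda^{-\rho_1}.$$

*Analysis of $\hat I_2$.* Let $h=h_2$. Since
$$3ee_h^2-2e_h^3=e^3-(e-e_h)^2(e+2e_h),$$
the bias is $O(\delta h^{2s})$. The variables $Y_{2,h}$ and $Y_{3,h}$ are independent given $\hat g$. By Lemma 2.1(a), each replacement therefore has mean squared error $O(\lambda^{-1}(\lambda h^d)^{-2})$. Hence
$$\|\hat I_2-I_2\|_2\lesssim\delta h_2^{2s}+\lambda^{-3/2}h_2^{-d}\lesssim\lambda^{-(4\alpha-2\alpha^2)}\le\lambda^{-\rho_1}.$$
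The last step uses $\rho_1=4\alpha/(1+2\alpha)$ and $0<\alpha<1/2$.

*Analysis of $\hat I_3$.* This term produces $\rho_2$. Let $h=h_3$. The measure $\mu_1$ charges only $S$, so the noise is at most
$$C\sqrt{t/\lambda}\,\big(1+(\lambda h^d)^{-1/2}\big). \tag{2.7}$$
The bias is $\int\Psi\,(K_hg-g)$, where $\Psi=1_D\,g/\hat g$. Put $r_h=g-w_hg$. Then $|r_h|\lesssim h^s$ everywhere, and $g-K_hg=r_h-w_hr_h$. A change of variables gives
$$\int\Psi\,(g-K_hg)=\int w(u)\int\big(\Psi(x)-\Psi(x+hu)\big)\,r_h(x)\,dx\,du.$$
Split the inner integral according to whether one or both of $x$ and $x+hu$ lie in $D$. Parts (d) and (c) of Lemma 2.1 show that the bias is $O(h^s(h+th^\sigma))=O(h^{s+\sigma})$.

If $s\ge1$, then $h_3^{s+1}=t^{1/2}\lambda^{-1}h_3^{-d/2}=\lambda^{-\rho_2}$. If $s<1$, then $h_3^{2s}=\lambda^{-1}h_3^{-d/2}=\lambda^{-\rho_1}$. In both cases
$$\|\hat I_3-I_3\|_2\lesssim\lambda^{-\rho}+\sqrt{t/\lambda}.$$

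*Analysis of $\hat I_4$.* Write $e^{(j)}=e_{b_j}$ and $e^{(-1)}=0$. Then
$$e^2-\sum_{j=0}^J(e^{(j)}-e^{(j-1)})e^{(J-j)}=e(e-e^{(J)})+\sum_{j=0}^J(e^{(j)}-e^{(j-1)})(e-e^{(J-j)}).$$
Each term on the right has norm $O(\delta^22^{-Js})$. So the bias is $O((J+1)t\delta^22^{-Js})$.

For the noise of the $j$th summand, note that $(\lambda b_j^d)^{-1}=\delta^22^{jd}$. Replace first $\mu_1$, then the measure smoothed with the smaller of $b_j$ and $b_{J-j}$, and then the remaining one. The three mean squared errors are at most $Ct/\lambda$ times
$$\delta^42^{Jd},\qquad\delta^22^{Jd/2},\qquad1,$$
respectively. The middle quantity is the geometric mean of the other two. Since $2^{J(2s+d)}\asymp\lambda t$, we obtain
$$\|\hat I_4-I_4\|_2\lesssim(J+1)\big(\lambda^{-\rho_3}+\sqrt{t/\lambda}\big),\qquad\rho_3=3\alpha+\frac{1-\alpha}d=\frac{3sd+s+d}{d(2s+d)}.$$
We claim that $\rho_3>\rho$. If $s\le1$, then $\rho_3>4s/(2s+d)>\rho_1$. If $s\ge1$, put $a=2sd+s+2d$. As $2a>2s+d$,
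$$\rho_3\ge\frac a{d(2s+d)}>\frac{a+1}{d(2s+d+2)}=\rho_2.$$
Since also $\eta<1/(2d)$, the factor $J+1=O(\log\lambda)$ is absorbed in (2.6).

*Conclusion.* The remainder in (2.3) satisfies $\|R\|_2\lesssim\delta^4+t\delta^3\lesssim\lambda^{-\rho_1}+\lambda^{-\rho_3}$. This proves (2.6).

The sum $\sum_kv_k(T_k+\Lambda_k)$ equals the average of $-\log f(X_i)$ over part $1$. For every $\kappa<1$,
$$\sum_kv_k(mv_k)^{-\kappa}=m^{-\kappa}\sum_kv_k^{1-\kappa}=O(m^{-\kappa}),$$
and both exponents in (2.6) are below one. Average over the five relabellings. The at most four unused observations change (1.2) by $O(1/n)$, so (2.5) follows.

Finally, $\rho_1>1/2$ if and only if $s>d/4$, and $\rho_2>1/2$ if and only if $s+1>d^2/(2d+2)$. The remaining assertions follow because $\log f(X)$ is bounded. □

### 2.2 Regular supports

For a $c$-regular set there is no safe direction in which to look. We extrapolate instead from a region known to lie in $S$. No rescaling is needed, so take $Q=[0,1]^d$ and $\lambda=m$.

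Let $\tau=(C_1\log m/m)^{1/d}$, where $C_1$ is a large constant. Let $A$ be the set of $x$ such that every ball of radius $c\tau$ inside $B(x,\tau)$ contains an observation of part $0$.

Given $x$ and $h$, choose the nearest cube of the grid of mesh $h$ that is contained in $A$, breaking ties in a fixed order. On this cube let $K_h(x,\cdot)$ be the polynomial of degree at most $\ell$ that reproduces the value at $x$ of all such polynomials. Set it to zero elsewhere, and everywhere if there is no such cube.

Using this $A$ and this kernel, define $\hat g$ and $\hat I_0,\dots,\hat I_3$ as before, now with $h_3=\tau$. Truncate $\hat I_0-\frac12\hat I_1+\frac16\hat I_2-\hat I_3$ to $[-\log L,\log L]$. The estimator $\hat H_n^{Reg}$ is the average of this statistic over the five relabellings.

**Theorem 2.2.** *Assume that*

- *$0<c<1$,*
- *$s>s_2=\max\{d/4,\ d/2-1\}$.*

*Then $\hat H_n^{Reg}$ is efficient on $\mathcal F(\mathcal R_c)$.*

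*Proof.* If $x\notin S$, then $B(x,\tau)$ contains a ball of radius $c\tau$ that misses $S$. Hence $A\subset S$.

Let $E$ be the event that every ball of radius $c\tau$ in $S$ contains an observation of part $0$. Each such ball contains a cube of the grid of mesh $c\tau/\sqrt d$. A union bound gives $\mathbb P(E^c)\lesssim m^{-2}$ when $C_1$ is large. Because of the truncation, $E^c$ contributes $O(m^{-2})$ to the mean squared error.

Condition on part $0$ and suppose that $E$ holds. Then $A$ contains every $x$ with $B(x,\tau)\subset S$, so $|D|\le\tau/c$. Let $x\in S$, and let $h\ge\tau$ be small. The ball $B(x,(1+\sqrt d)h/c)$ contains a ball of radius $(1+\sqrt d)h$ in $S$. The grid cube through the centre of that ball lies in $A$. Thus the chosen cube is within $Ch$ of $x$, and (K) holds by scaling.

Since $s>d/4$, the bandwidths $b,h_1,h_2$ exceed $\tau$ for large $m$. The analyses of $\hat I_0,\hat I_1,\hat I_2,R$ and the bound (2.7) used only (K) and the size of $D$. They apply with $t=\tau$ and give errors $o(m^{-1/2})$.

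The bias of $\hat I_3$ is at most $C|D|\tau^s\lesssim\tau^{s+1}$. This is $o(m^{-1/2})$ because $s>d/2-1$. The omitted term $I_4$ has norm $O(\tau\delta^2)$. This is also $o(m^{-1/2})$: the claim is immediate for $d\le2$, and for $d\ge3$ we have
$$2\alpha>\frac{d-2}{2d-2}\ge\frac12-\frac1d.$$
The average of $-\log f(X_i)$ over part $1$ lies in $[-\log L,\log L]$, so truncation does not increase the distance to it. Averaging over the relabellings completes the proof. □

**Remark 2.1.** The corrections on $A$ follow Bickel and Ritov (1988), Laurent (1996) and Kerkyacharian and Picard (1996). Counting observations outside an estimated support is the device used for volumes by Gayraud (1997). The small bias of the twicing kernel $2w-w*w$ is studied by Newey *et al.* (2004), and the pairing of scales in $\hat I_4$ follows Robins *et al.* (2008). The step specific to the present problem is the analysis of $\hat I_3$. Its variance is proportional to the volume $t$ of the layer, while for $s\ge1$ its bias is $h^{s+1}$ even when $h$ is much smaller than $t$.

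## 3 Comparison with Arbitrary Estimators: Lower Bounds

Write
$$\mathcal M_n(\mathcal S)=\inf_{\hat H_n}\ \sup_{f\in\mathcal F(\mathcal S)}\big(\mathbb E_f(\hat H_n-H_f)^2\big)^{1/2}.$$
We use two priors with matching moments, as in Lepski *et al.* (1999) and Goldenshluger and Lepski (2022). The auxiliary symbols of Section 2 are free for reuse.

### 3.1 A testing lemma

For each $n$, consider two priors on functions $q:[0,1]^d\to[0,2]$. Outside $N$ disjoint translates of a block $W$, the function $q$ is the same non-random indicator under both. Under each prior, its restrictions to the blocks are independent and identically distributed. Put
$$Z=\int q,\qquad V=-\int q\log q,$$
and, for $x_1,\dots,x_j\in W$,
$$\Gamma_j(x_1,\dots,x_j)=\mathbb E_1\prod_{i=1}^j(q(x_i)-1)-\mathbb E_0\prod_{i=1}^j(q(x_i)-1).$$

**Lemma 3.1.** *Assume the following conditions:*

- *$Z\to1/2$ uniformly, and $q/Z\in\mathcal F(\mathcal S)$ with probability at least $0.99$ under each prior;*
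- *prior $0$ gives probability at least $1/2$ to the event that $q\equiv1$ on $W$;*
- *$\mathbb E_0Z=\mathbb E_1Z$, and under both priors $Z$ and $V$ have variances $o(\Delta^2)$, where $\Delta=|\mathbb E_1V-\mathbb E_0V|>0$;*
- *the moments satisfy*
$$N\sum_{j\ge1}\frac{(4n)^j}{j!}\int_{W^j}\Gamma_j^2\le\frac1{10}. \tag{3.1}$$

*Then, for large $n$, every estimator has root mean squared error at least $\Delta/20$ at one of the densities $q/Z$ in $\mathcal F(\mathcal S)$.*

*Proof.* Observe a Poisson process with intensity $4nq$. On $W$, let $\mathsf L_q$ be its likelihood ratio with respect to the process of constant intensity $4n$. Under the latter process,
$$\mathbb E\,\mathsf L_q\mathsf L_{q'}=\exp\Big(4n\int_W(q-1)(q'-1)\Big).$$
Let $\bar{\mathsf L}_0,\bar{\mathsf L}_1$ be the averages over the two priors. Expanding the exponential shows that $\mathbb E(\bar{\mathsf L}_1-\bar{\mathsf L}_0)^2$ equals the series in (3.1).

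Since $\bar{\mathsf L}_0\ge1/2$, the $\chi^2$ divergence for one block is at most $1/(5N)$. For all blocks together it is at most $\exp(1/5)-1<1/4$. The total variation distance between the two mixtures is therefore at most $1/4$.

We have $H_{q/Z}=\log Z+V/Z$. By Chebyshev's inequality, under the two priors this concentrates within $o(\Delta)$ of two numbers that are at least $\Delta$ apart. With probability tending to one the process has at least $n$ points, and $n$ of them chosen at random form a sample from $q/Z$.

Suppose an estimator had error below $\Delta/20$ at all the densities in question. It would then be within $\Delta/4$ of the entropy with probability at least $0.96$. This gives a test between the mixtures whose error probabilities sum to at most $0.1+o(1)$, contradicting the total variation bound. □

### 3.2 The minimax rate for lower sets

**Theorem 3.1.** *For all $d\ge1$, $s>0$ and $L\ge3$,*
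$$\mathcal M_n(\mathcal L)\asymp n^{-1/2}+n^{-\rho_1}+n^{-\rho_2}\qquad\text{as }n\to\infty. \tag{3.2}$$
*An efficient estimator on $\mathcal F(\mathcal L)$ exists if and only if $s>s_1=\max\{d/4,\ d^2/(2d+2)-1\}$.*

*Proof.* Theorem 2.1 gives the upper bound and the sufficiency of $s>s_1$.

In the constructions below, smooth bumps of width of order $h$ have disjoint supports and height $\varepsilon=a_0h^s$. Here $a_0>0$ is a small constant. Since $1/Z\to2<L$, the resulting functions $g$ belong to $\mathcal G$ for large $n$.

*The two classical terms.* Let $S_0=[0,1]^{d-1}\times[0,1/2]$. Take a fixed smooth non-zero $\psi$ supported in $S_0$ with $\int\psi=0$. The entropy of $2(1+\theta\psi)1_{S_0}$ is strictly concave in $\theta$ and maximal at $0$. It therefore has non-zero derivative at a small $\theta_0>0$. Le Cam's two-point bound for $\theta_0$ and $\theta_0+n^{-1/2}$ gives the term $n^{-1/2}$.

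Next, following Birgé and Massart (1995), take $N\asymp h^{-d}$ cubes of side $h=n^{-2/(4s+d)}$ in $S_0$. Under prior $0$, let $q=1_{S_0}$. Under prior $1$, let $q=1\pm\varepsilon\psi$ on each cube with a fair sign, where $\psi$ is now a bump that is odd about the centre of the cube.

Then $Z$ and $V$ are non-random under each prior, and $\Delta\asymp\varepsilon^2\asymp n^{-\rho_1}$. The left side of (3.1) equals
$$N\Big(\cosh\Big(4n\varepsilon^2\int\psi^2\Big)-1\Big)=O(a_0^4).$$
Lemma 3.1 gives the term $n^{-\rho_1}$.

*The boundary term: geometry.* We may suppose that $\rho_2\le1/2$. Then $d\ge3$ and $s<(d-1)/2$. Put
$$h=n^{-\frac{2d+1}{d(2s+d+2)}}\le n^{-1/d},\qquad M=\lceil n^{-1/d}/h\rceil,\qquad t=4Mh\asymp n^{-1/d}.$$

Choose volume-preserving affine coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ centred at the middle of the cube, with $z$ a positive multiple of $\sum_i(x_i-\frac12)$. Scale them so that their linear parts satisfy $|y(u)|_\infty\le z(u)$ for all $u\in[0,\infty)^d$. Then $\{z\le\beta(y)\}\cap[0,1]^d$ is a lower set whenever $\beta$ is $1$-Lipschitz for the maximum norm.

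The block is the truncated pyramid
$$W=\{0<z\le\min(t,\ 3t/2-|y|_\infty)\}.$$
Place $N\asymp t^{1-d}$ disjoint translates of it on the plane $z=0$, inside the cube. Outside them let $q=1_{\{z\le0\}}$.

The block contains the cube $\{|y|_\infty\le t/2,\ 0<z\le t\}$. Divide this cube into $M^d$ cells of side $4h$, which form $M$ horizontal layers. The *tooth* of the cell with centre $(y_0,z_0)$ is
$$\{0<z-z_0\le h-|y-y_0|_\infty\}.$$
Give each cell a rescaled copy $\psi$ of a fixed smooth bump, supported in the cell, with $0\le\psi\le1$ and $\psi=1$ on the tooth.

*The boundary term: priors.* Under both priors, $q\equiv1$ on $W$ with probability $1/2$. Otherwise, choose one of the $M$ layers uniformly, and set $q=1$ below its middle plane and $q=0$ above it. Then modify the cells of that layer independently.

- Under prior $0$, add the tooth to the support with probability $(1+\varepsilon)/2$.
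- Under prior $1$, with probability $1/2$ add the tooth and multiply $q$ by $1+\varepsilon\psi$. Otherwise add no tooth and multiply $q$ by $1-\varepsilon\psi$.

Every support obtained is the subgraph of a $1$-Lipschitz function, and hence a lower set.

Given the layer, the two priors have the same mean function in each of its cells. This mean is $1$ on the lower half, $(1+\varepsilon)/2$ on the tooth, and $0$ elsewhere. In particular $\mathbb E_0Z=\mathbb E_1Z$.

Under prior $0$ we have $V=0$. Under prior $1$, the lower half of a cell makes a non-positive expected contribution to $V$, by concavity. The tooth contributes at most $-\varepsilon/2$ times its volume. Thus
$$\Delta\gtrsim NM^{d-1}\varepsilon h^d\asymp\varepsilon h\asymp n^{-\rho_2}.$$
The variances of $Z$ and $V$ are $O(Nt^{2d})=O(t^{d+1})=o(1/n)$, which is $o(\Delta^2)$.

*The boundary term: moments.* Given the layer, the expectation of $\prod_i(q(x_i)-1)$ is a product over its cells, times a factor common to both priors. All factors have modulus at most one.

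A cell containing at most one of the points gives the same factor under both priors. Now consider a cell containing $r\ge2$ points. Compare each prior with the law that adds the tooth with probability $1/2$ and uses no bump. This shows that the two factors differ by at most $\varepsilon+r\varepsilon\le2r\varepsilon$.

The conditional expectations therefore differ by at most $2j\varepsilon$. They are equal unless two of the points share a cell in the chosen layer. At most $j/2$ layers have this property, so
$$|\Gamma_j|\le\frac{j^2\varepsilon}{M}\,1\{\text{two of the points share a cell}\}. \tag{3.3}$$
The set in (3.3) has measure at most $j^2(4h)^d|W|^{j-1}$. Since $n|W|=O(1)$, the left side of (3.1) is at most
$$CN\frac{\varepsilon^2}{M^2}\,nh^d\sum_{j\ge2}\frac{j^6(4n|W|)^{j-1}}{j!}\ \lesssim\ a_0^2\,n^{2+1/d}h^{2s+d+2}=a_0^2.$$
For small $a_0$, Lemma 3.1 gives the term $n^{-\rho_2}$. This proves (3.2).

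*Necessity of $s>s_1$.* If $s\le s_1$, one of the two applications of Lemma 3.1 has $\Delta\gtrsim n^{-1/2}$. All the densities used there satisfy $\mathrm{Var}[\log f(X)]=O(\varepsilon^2)\to0$. An efficient estimator would have error $o(n^{-1/2})$ uniformly over them, which the lemma excludes. □

### 3.3 The threshold for regular supports

**Theorem 3.2.** *Let $L\ge3$ and $0<s<s_2=\max\{d/4,\ d/2-1\}$. There are $c_0>0$ and $\gamma>0$, depending on $s$ and $d$, such that for every $c\le c_0$ and all large $n$,*
$$\mathcal M_n(\mathcal R_c)\ge n^{-1/2+\gamma}.$$

*Proof.* For $s<d/4$, use the second construction on $S_0$ above. Suppose then that $d/4\le s<d/2-1$. We shall imitate a smooth dip in the density by many small holes in the support. Isolated small holes are not allowed in a regular set, so we add larger ones at all scales and cancel their effect by inclusion–exclusion.

*Parameters.* Choose $\zeta>0$ with $(1+\zeta)(s+1)/d<1/2$, and put $k=\lceil2/\zeta\rceil$. Choose an integer $B$ so large that
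$$B^d\ge2k+2,\qquad\theta:=\frac{\log2^{k+1}}{\log(2^{k+1}B)}<\frac1{2s}.$$
Constants may now depend on $k$ and $B$. Let $t=1/\lceil n^{(1+\zeta)/d}\rceil$ and $\varepsilon=a_0t^s$. Let $r$ be the largest integer with $(2^{k+1}B)^r\le1/\varepsilon$. Then
$$\varepsilon\,2^{(k+1)r}\le B^{-r}\lesssim\varepsilon^{1-\theta}. \tag{3.4}$$

The blocks are the $N=t^{1-d}$ cubes of side $t$ that tile $[0,1]^{d-1}\times(1/2,1/2+t]$. Outside them, $q=1_{S_0}$.

Divide $W$ into $B^d$ equal labelled children, and repeat this through $r$ generations. Call the final cubes *cells*. Each point of $W$ then has one label in each generation. Let $\psi$ be a rescaled fixed smooth bump in $W$ with $0\le\psi\le1$, and let $\bar\psi$ be its cellwise average.

*Random sets.* For $a\in[0,1]$, let $G_a$ be the law under which, independently on each cell, $q=0$ with probability $a\bar\psi$ and $q=1$ otherwise.

Fix $k+1$ disjoint pairs of labels, numbered $0,\dots,k$. In each pair call one label *full* and the other *empty*. For a sequence $I=(I_1,\dots,I_r)$ of subsets of $\{0,\dots,k\}$, define a law $G_{a,I}$ as follows. Draw $q$ from $G_a$. For each point $x$, find the first generation $i$ in which its label belongs to a pair numbered in $I_i$. Reset $q(x)$ to $1$ or $0$ according as that label is full or empty. If there is no such generation, leave $q(x)$ unchanged.

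Fix $j\le k$ points and write $F(q)=\prod_{i\le j}(q(x_i)-1)$. In each generation some pair contains none of the labels of these points. Whether this pair is included in $I_i$ has no effect on $F$. The alternating sum over all subsets $I_i$ therefore vanishes. Applying this in each generation gives
$$\int F\,dG_a=\sum_{I_1,\dots,I_r\ne\emptyset}\ \prod_{i=1}^r(-1)^{\#I_i+1}\int F\,dG_{a,I}. \tag{3.5}$$

The left side is a polynomial in $a$ of degree at most $k$. Let $p_0,\dots,p_k$ be the Lagrange polynomials for the nodes $0,1/k,\dots,1$, and define the signed measure
$$\nu=\sum_{l=0}^k\big(p_l(\varepsilon)-p_l(0)\big)\sum_{I_1,\dots,I_r\ne\emptyset}\ \prod_{i=1}^r(-1)^{\#I_i+1}\,G_{l/k,I}.$$
It has total mass zero, and $\int F\,d\nu=\int F\,dG_\varepsilon$ for $1\le j\le k$. By (3.4), its total variation is $O(\varepsilon2^{(k+1)r})=O(B^{-r})$. Write $\nu=\nu_+-\nu_-$ for its Jordan decomposition.

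*Priors.* On each block, prior $0$ is $\nu_+/4$. Prior $1$ is $\nu_-/4$ together with mass $1/4$ at the function $1-\varepsilon\psi$. In both cases the remaining mass is put at $q\equiv1$.

Since $\int\bar\psi=\int\psi$, we have $\mathbb E_0Z=\mathbb E_1Z$. Only the function $1-\varepsilon\psi$ contributes to $V$, so
$$\Delta\asymp N\varepsilon t^d\asymp n^{-(1+\zeta)(s+1)/d}.$$
The variances of $Z$ and $V$ are $O(t^{d+1})=o(1/n)$.

For $j\le k$,
$$4\Gamma_j=\prod_{i\le j}(-\varepsilon\psi(x_i))-\int F\,dG_\varepsilon.$$
This is $O(\varepsilon B^{-r})$ when the points lie in distinct cells. Otherwise it is $O(\varepsilon)$, and that happens on a fraction $O(B^{-rd})$ of $W^j$. For $j>k$ we use $|\Gamma_j|\le2$. Since $nt^d\le n^{-\zeta}$ and $d\ge2$, the left side of (3.1) is at most
$$CN\big(\varepsilon^2B^{-2r}+n^{-\zeta(k+1)}\big)\lesssim t^{1-d+4s-2s\theta}+n^{-1}.$$
This tends to zero, because $4s\ge d$ and $2s\theta<1$.

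*Regularity of the support.* Let $S$ be the closure of $\{q>0\}$. Call a block *porous* if it was drawn from $\nu_\pm$. In a porous block, call a cube *active* if it is larger than a cell and has not been reset as a whole. Every $I_i$ is non-empty, so each active cube has a full child and an empty child.

Consider a ball $B(x,u)$ with $u\le1$. Suppose $x$ lies in a porous block and $u\le Ct$. Follow the nested cubes containing $x$ down to the first one that is not active. On that cube $q$ is constant, and we may choose the cubes so that it is full if $x\in S$ and empty if $x\notin S$.

If one of its active ancestors has diameter at most $u$, the largest such ancestor has side $\gtrsim u$. Its full and empty children supply the required balls. Otherwise the constant cube itself has side $\gtrsim u$ and supplies the ball.

In all remaining cases the ball is found in a full block, in $S_0$, or outside the slab $[0,1]^{d-1}\times[0,1/2+t]$.

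By Markov's inequality, with probability at least $0.99$ there are at most $CNB^{-r}$ porous blocks. Their total volume is then $O(tB^{-r})$. The boundary of $S$ lies in the boundary of the slab and in the faces of the cells of porous blocks. Since cells have side $tB^{-r}$, the $u$-neighbourhood of these faces has volume $O(u)$ when $u\le tB^{-r}$. When $tB^{-r}\le u\le t$, it has volume $O(tB^{-r})=O(u)$. When $u\ge t$, it lies in a bounded strip of width $3u$.

Hence $S\in\mathcal R_{c_0}$ for a constant $c_0$ that does not depend on $n$. Lemma 3.1 now gives the theorem for any $0<\gamma<1/2-(1+\zeta)(s+1)/d$. □

**Remark 3.1.** *An unknown lower set first changes the rate in dimension six.*

The inequality $s_1>d/4$ is equivalent to $d^2-5d-4>0$, that is, to $d\ge6$. For $d\le5$ and $s\ge d/4$ we have $\rho_2>1/2$. Also, $\rho_2\ge\rho_1$ is equivalent to
$$4s^2-(2d^2-d-4)s+2d^2+d\ge0.$$
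This holds for $s\le1$ in every dimension, and for $s\le5/4$ when $d=5$. So for $d\le5$ the rate (3.2) is the classical one for every $s$.

By contrast, take $d=10$ and $s=3$. Efficient estimation is possible on a known cube, but the minimax rate on an unknown lower set is $n^{-7/15}$.

**Remark 3.2.** *The lower bound in Theorem 3.1 needs two scales.*

At scale $h$, the priors differ in the correlation between the boundary and the density. Correlated bumps were used in a similar way for missing-data functionals by Robins *et al.* (2009). At scale $n^{-1/d}$, the height of the boundary is itself hidden. This second randomization gives the factor $1/M$ in (3.3), without which the bound would not match Theorem 2.1.

**Remark 3.3.** *Some cases remain open.*

The supports used in Theorem 3.1 are uniformly Lipschitz, but those in Theorem 3.2 are not. For Lipschitz domains of unknown orientation, our results therefore place the threshold between $s_1$ and $s_2$. These coincide for $d\le4$ and always differ by less than $1/2$. We have not determined the exact value for $d\ge5$. All the results assume a bounded support and a density bounded below on it, and the finite-sample behaviour of the estimators has not been studied.
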